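# The Price of Corruption in Combinatorial Bandits with Triggered Arms: Tight Trade-offs for Approximation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial bandits with probabilistically triggered arms, an unknown number $C$ of corrupted rounds, and an $\alpha$-approximation oracle. Without triggering, the coefficient of $C$ in the regret need not depend on the number $K$ of arms. With triggering this fails for oracle-based algorithms, and we determine what is achievable. Suppose that the oracle accepts a bonus for triggering each arm, and suppress the dependence on the number of arms triggered per round. For every integer $1\le m\le\sqrt K$, a simple algorithm has $\alpha$-regret $\tilde O(\sqrt{mKT}+KC/m+\mathrm{poly}(K))$ and makes $\tilde O(K^2)$ oracle calls. Rewards may be nonlinear and triggering probabilities unknown. For fixed $\alpha<1$, every point of this trade-off is optimal up to logarithmic factors. For known $C$ and long horizons, the minimax $\alpha$-regret of oracle-efficient algorithms is therefore $\tilde\Theta(\min\{T,\sqrt{KT}+(K^2TC)^{1/3}+\sqrt K\,C\})$. If the oracle accepts only a mean vector, the coefficient of $C$ is $\tilde\Omega(K)$, even when the oracle is exact.

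## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a player repeatedly selects a super-arm from a large family built on $K$ stochastic arms. In many applications the super-arm does not determine which arms are observed. A user reads a list only until something attracts her, and an influence cascade reveals only the edges it reaches. This is CMAB with *probabilistically triggered arms* [Chen et al., 2016; Wang and Chen, 2017]. The offline problem is often NP-hard, so the player relies on an $\alpha$-approximation oracle and competes with $\alpha$ times the optimum [Kakade et al., 2009].

Lykouris et al. [2018] introduced stochastic bandits with an unknown amount $C$ of adversarial corruption. Gupta et al. [2019] obtained the additive term $KC$. Zimmert and Seldin [2021] removed the factor $K$ by mirror descent, an approach that also covers semi-bandits [Zimmert et al., 2019].

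Xu and Li [2021] showed that a simple combinatorial algorithm with $O(K\log T)$ exact oracle calls also pays only $O(C)$. It keeps one representative super-arm for each arm and samples the representatives at random. They handled approximation oracles with a second algorithm, in the absence of corruption.

We call the coefficient of $C$ the *price of corruption*. Randomization keeps it low because an adversary who corrupts an $\varepsilon$ fraction of the rounds spoils only an $\varepsilon$ fraction of each arm's observations. Triggering breaks this argument, since the adversary can wait for the rare rounds in which a given arm is reachable. The general remedy is to widen every confidence interval by $C$ divided by the arm's count, and this brings back the price $K$. We ask how much of that price is necessary.

### 1.1 Our Contributions

Let $d$ bound the number of arms triggered in a round, and let $C$ be the number of corrupted rounds. A *plain oracle* approximately maximizes the expected reward under a given mean vector. A *bonus oracle* also accepts a nonnegative payment for triggering each arm. Without triggering and with linear rewards, it is the usual weighted oracle. Section 2 has the definitions.

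**Theorem 1.1.** *For every $\alpha\in(0,1]$ and integer $1\le m\le\sqrt K$, algorithm CTRIG-AC, given an $\alpha$-approximate bonus oracle and no knowledge of $C$, has $\alpha$-regret*
$$\tilde O\Big(\sqrt{mdKT}+d\Big(\frac Km+d\Big)C+d(m+d)K^3\Big)$$
*with probability at least $1-1/T$. It runs in polynomial time and makes $O(K^2\log(KT)\log^2T)$ oracle calls.*

For small $d$, the choice $m=\lfloor\sqrt K\rfloor$ lowers the price from $K$ to $\sqrt K$. To our knowledge, this is the first price sublinear in $K$ for general triggered arms. The leading term grows by a factor $\sqrt m$, and the next theorem shows that it must.

In the lower bounds the algorithm makes at most $Q\ge1$ oracle calls. It may know $C$ and use unlimited computation. Put $L=\lceil2\ln(2QKT)\rceil$, and assume $K\ge L/c^2$ and $T\ge K^2$, where $c>0$ is a small constant depending only on $\alpha$. All hard instances have $d=1$ and monotone affine rewards.

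**Theorem 1.2.** *For every algorithm using an $\alpha$-approximate bonus oracle, there are instances with the following expected $\alpha$-regret.*

*(a) If $\alpha<1$: at least $c\sqrt{KT}$, with no corruption.*

*(b) If $\alpha<1$ and $L/c\le m\le cK$: at least $c\Gamma$, with at most $m\Gamma/K+L$ corrupted rounds, where $\Gamma=\sqrt{mKT/L}$.*

*(c) If $\alpha\le1$ and $C\ge2L$: at least $c\min\{T,\sqrt{K/L}\,C\}$, with at most $C$ corrupted rounds.*

Thus for $\alpha<1$, a guarantee $U\sqrt T+\rho C+\mathrm{poly}(K)$ with polynomially many calls requires
$$\rho=\tilde\Omega(\sqrt K)\qquad\text{and}\qquad U^2\rho=\tilde\Omega(K^2).$$
Theorem 1.1 attains this frontier throughout $\sqrt K\le\rho\le K$.

**Corollary 1.3.** *Fix $\alpha<1$ and $d$. In the range above, let $T\ge K^6$, let $C$ be known, and allow $Q=\mathrm{poly}(T)$ bonus oracle calls, at least as many as Theorem 1.1 uses. The minimax expected $\alpha$-regret is*
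$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{KT}+(K^2TC)^{1/3}+\sqrt K\,C\big\}\Big).$$

The bonuses cannot be dropped.

**Theorem 1.4.** *For every $\alpha\in(0,1]$ and every algorithm using an $\alpha$-approximate plain oracle, there is an instance with $O(LT/K)$ corrupted rounds and expected $\alpha$-regret at least $cT$.*

These lower bounds concern oracle access to the family. They do not apply to a player who is given the family explicitly. In Theorem 1.2(a,b), the oracle chooses among its valid answers according to the history of play. We do not claim that our dependence on $d$ is optimal.

### 1.2 Related Work

Corruption with triggered arms has been studied for cascading bandits [Xie et al., 2025; Ghaffari et al., 2025] and influence maximization [Cheng et al., 2024]. Balasubramanian et al. [2024] study attacks in the general model. Unconstrained cascading bandits are special because any arm can be observed with certainty by listing it first. In tabular reinforcement learning, where state-action pairs act as triggered arms, the price obtained by Wei et al. [2022] is linear in the number of pairs. Kim et al. [2025] reduce the number of oracle calls in uncorrupted semi-bandits.

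The closest square-root price is for linear bandits. In dimension $K$, Liu et al. [2024] obtain $\tilde O(K\sqrt T+\sqrt K\,C)$, matching the misspecification lower bound of Lattimore et al. [2020]. They use known features and an optimal design over the action set, and both terms are optimal at once. Here the triggering probabilities are unknown, the family is reached only through an oracle, and the two terms conflict.

We use several earlier ideas:

- Subsampling to dilute corruption is due to Lykouris et al. [2018]. Our treatment of unknown $C$ is related to the model selection of Wei et al. [2022].
- From Xu and Li [2021] we take per-arm representatives and the comparison of all oracle answers. We also use their observation that a wrong elimination is harmless once an $\alpha$-optimal super-arm has been found.
- Multiplicative updates around a median are classical in noisy search. Paes Leme et al. [2022] use them against corruption.

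## 2 Preliminary

There are $K$ arms with unknown means $\mu\in[0,1]^K$. In each round the environment independently draws outcomes $X_j\sim\mathrm{Bernoulli}(\mu_j)$ and a *seed* $\xi$ from a known distribution. The seed stands for any other randomness that affects triggering, such as the position a user examines. It can be viewed as one more arm, whose distribution is known.

A super-arm $Z\in\mathcal M$ specifies a decision tree for each seed. The tree adaptively probes (triggers) at most $d$ distinct arms, and each leaf carries a reward in $[0,1]$. The player sees the probed arms, their outcomes and the reward. Semi-bandits, cascading bandits and influence maximization with edge feedback have this form after scaling the reward. We do not assume monotonicity.

Under means $w$, let $r(Z;w)$ be the expected reward and $p_j(Z;w)$ the probability of probing $j$. Write $r(Z)=r(Z;\mu)$ and $\mathrm{OPT}=r(Z^*)=\max_Zr(Z)$. The $\alpha$-regret is $\sum_{t\le T}(\alpha\mathrm{OPT}-r(Z_t))$. The notation $\tilde O$ hides powers of $\log(KT)$.

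**Adversarial Corruptions.** Round $t$ has three steps.

1. The environment draws $(X_t,\xi_t)$.
2. The adversary sees this pair and the past, and may replace the pair by any other.
3. The player chooses $Z_t$ with fresh randomness and runs it on the resulting pair.

$C$ counts the rounds with a replacement. If only outcomes change, $C$ is at most the top-$d$ corruption measure of Xu and Li [2021], with equality when $d=1$.

**Bonus Oracle.** Given $w\in[0,1]^K$ and $b\in[0,\infty)^K$, the oracle returns any $Z\in\mathcal M$ whose objective
$$r(Z;w)+\langle p(Z;w),b\rangle$$
is at least $\alpha$ times the maximum. It also reports $r(Z;w)$ and $p(Z;w)$, which in practice can be estimated by simulation. The player may only play super-arms returned by the oracle.

For influence maximization, this objective is node-weighted influence, so the greedy algorithm applies [Kempe et al., 2003]. For cascading bandits, it is the cascade allocation problem, which dynamic programming solves [Kempe and Mahdian, 2008].

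**Plain Oracle.** This is the same oracle restricted to $b=0$.

## 3 Algorithms

### 3.1 Algorithm for a Known Corruption Budget

CTRIG receives a horizon $H\le2T$, a budget $C$ and the parameter $m$. It rests on three ideas.

First, the pooled confidence intervals are widened only by $O(dC/m)$ divided by the count. This costs $\tilde O(dKC/m)$, and at most $m$ arms can then have invalid intervals.

Second, each round is assigned to one of $K$ *streams* uniformly at random. Stream $i$ sees only about $C/K$ corrupted rounds, so it has a valid private interval for arm $i$. It adds $m$ times its private uncertainty to the bonus of that arm. A given stream need not be optimistic, but the $m$ streams of the spoiled arms are optimistic on average.

Third, this averaging needs one mean vector $w$ shared by all streams, and $w$ must predict the triggering probabilities of *every* stream. The pooled empirical mean is guaranteed to do so only for an average stream. We therefore take $w$ to be a vector of weighted medians, and update the weights whenever some stream contradicts it.

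Let $\iota$ be a sufficiently large constant multiple of $\log(2KT)$, and set
$$\beta=\frac1d,\qquad \eta=\sqrt{\frac{mK}{dH}},\qquad \Lambda=\frac\iota\eta+\frac{8C}K+4\iota,\qquad \tau=200dK^2\iota+\frac{dC}K.$$

The algorithm runs in stages. At the start of a stage, $N_j$ and $\hat\mu_j$ are the count and mean of all observations of arm $j$. Likewise, $N'_j$ and $\hat\mu'_j$ use only the observations of arm $j$ in stream $j$. With no observations, the count is taken to be $1$ and the mean $0$. These values stay fixed during the stage.

Within a stage, let $n_{ij}$ count the observations of arm $j$ in stream $i$, let $y_{ij}$ count the ones among them, and let $n_j=\sum_in_{ij}$. For $0\le i\le K$, define the loss $\ell_i(x)=\sum_j\ell_{ij}(x_j)$ by
$$\ell_{0j}(u)=n_j\big(|u-\hat\mu_j|-\sqrt{\iota/N_j}\big)_+,$$
$$\ell_{ij}(u)=K\big(n_{ij}u-(1+\beta)y_{ij}\big)_++K\big(n_{ij}(1-u)-(1+\beta)(n_{ij}-y_{ij})\big)_+\qquad(i\ge1).$$
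Each $\ell_{ij}$ is nonnegative and convex.

**Algorithm 1: CTRIG$(H,C,m)$**

Initialize $\Omega_j(u)=1$ for $j\in[K]$ and $u\in\{0,1/H,\dots,1\}$. In each stage:

1. Set $\Omega_j(u)=0$ whenever $|u-\hat\mu'_j|>(\eta+\Lambda/N'_j)/2$. Let $w_j$ be the smallest weighted median of $\Omega_j$.
2. Set
$$b_j=\min\Big\{1,\ |w_j-\hat\mu_j|+\sqrt{\frac\iota{N_j}}+\frac{4dC}{mN_j}\Big\},\qquad\kappa_j=\min\Big\{1,\frac\Lambda{N'_j}\Big\}.$$
Define $\Phi(Z)=r(Z;w)+\langle p(Z;w),b\rangle$ and $\Phi_i(Z)=\Phi(Z)+m\kappa_ip_i(Z;w)$.
3. For each $i\in[K]$, call the oracle on $\Phi_i$ to get $A_i$. Let $A_*$ maximize $\Phi$ among $A_1,\dots,A_K$. Let $Z^i$ maximize $\Phi_i$ in $\{A_i,A_*\}$.
4. In each round, draw a stream $i$ uniformly and play $Z^i$. End the stage as soon as $n_j=N_j$ or $n_{jj}=N'_j$ for some $j$, or $\ell_i(w)\ge\tau$ for some $0\le i\le K$.
5. If $\ell_i(w)\ge\tau$ for some $i$, pick one such $i$ and multiply every $\Omega_j(u)$ by $\exp(-\ell_{ij}(u)/\tau)$.

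If some $\Omega_j$ vanishes identically, or the number of stages exceeds a large constant times $K\iota$, the algorithm *freezes* and repeats its last super-arm.

### 3.2 Algorithm for Unknown Corruption

Proposition 4.6 bounds the regret of CTRIG by $U\sqrt H+\rho C+V$, where
$$U=O(\iota^2\sqrt{mdK}),\qquad\rho=O\big(\iota d(K/m+d)\big),\qquad V=O\big(\iota^2d(m+d)K^3\big).\tag{1}$$
Choose the constants so that $U\ge\sqrt\iota$, $\rho\ge1$ and $V\ge8\rho\iota$.

CTRIG-AC runs identical copies of CTRIG at different sampling rates. It also keeps an *incumbent* $\bar Z$, which is a distribution over super-arms, and an estimate $v$ of its value. A copy that falls far behind $v$ is retired. This can happen to a copy whose budget is correct, but only when $v>\alpha\mathrm{OPT}$.

**Algorithm 2: CTRIG-AC$(T,m)$**

Start with any oracle answer as $\bar Z$, and $v=0$. In epoch $k=1,2,\dots$:

1. Set $H=2^k$, $W=U\sqrt H+V$ and $h_j=2^{-j-1}H$. For each $j\ge1$ with $h_j\ge W$, start a fresh copy $j$ of CTRIG$(H,W/\rho,m)$. Copy $0$ always plays $\bar Z$.
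2. For $H$ rounds, draw $j\ge0$ with probability $2^{-j-1}$ and let copy $j$ play. If it is absent or retired, play $\bar Z$.
3. Retire copy $j\ge1$ as soon as its observed rewards $y_t$ satisfy $\sum(v-y_t)>4W$.
4. At the end of the epoch, if $H\ge4W$, give each unretired copy the score $(\sum y_t-W)/(\text{its number of plays})$. If the best copy is not copy $0$, replace $\bar Z$ by the uniform distribution over that copy's plays. Set $v$ to the larger of $0$ and the best score.

## 4 Analysis

### 4.1 Proof of Theorem 1.1

We first analyze CTRIG. Omitted proofs are in the supplementary material. Define the error of $w$ beyond a multiplicative tolerance by
$$\delta_j=\big(w_j-(1+\beta)^2\mu_j\big)_++\big(1-w_j-(1+\beta)^2(1-\mu_j)\big)_+.$$

**Lemma 4.1 (change of means).** *For every super-arm $Z$,*
$$|r(Z;w)-r(Z)|\le\min\big\{\langle p(Z;w),|w-\mu|\rangle,\ \langle p(Z;\mu),|w-\mu|\rangle\big\}.$$
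*If $F\in[0,F_{\max}]$ is a function of the seed and the leaf reached, then*
$$\mathbb E_wF\le8\big(\mathbb E_\mu F+F_{\max}\langle p(Z;\mu),\delta\rangle\big).$$

Let $O_t$ be the set of arms observed in round $t$. The *clean run* of that round is the run of $Z_t$ on the original pair $(X_t,\xi_t)$. A *sample* consists of the rounds in a time interval, either all of them or those of one stream.

**Lemma 4.2 (concentration).** *With probability at least $1-(2T)^{-4}$, the following statements hold.*

*(i) Suppose that in a sample, arm $j$ is observed $n$ times, with $y$ ones. Let $x$ count the corrupted rounds of the sample whose actual or clean run probes $j$. Then*
$$|y-n\mu_j|+1\le\tfrac12\sqrt{\iota n\min\{\mu_j,1-\mu_j\}}+\tfrac\iota2+2x.$$

*(ii) If an interval has $C'$ corrupted rounds, each stream receives at most $2C'/K+\iota$ of them.*

*(iii) On every prefix with at most $C$ corrupted rounds, for every stream $i$ and each stage-dependent vector $f\in\{\delta,\ b,\ |w-\mu|,\ \kappa_i\mathbf e_i\}$,*
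$$\sum_t\langle p(Z^i;\mu),f\rangle\le2K\sum_{t\text{ in stream }i}\ \sum_{j\in O_t}f_j+4dC+3dK\iota.$$

The left side of (iii) includes the rounds in which stream $i$ is not drawn.

From now on, condition on this event and fix a prefix with at most $C$ corrupted rounds. Let $\chi_j$ be the quantity $x$ in (i) for arm $j$ and the whole prefix, so that $\sum_j\chi_j\le2dC$. Let $\mu^\circ$ be a grid vector within $1/H$ of $\mu$ in each coordinate.

By the stopping rule in line 4, the $k$-th observation of arm $j$ is made in a stage with $N_j\ge k/2$. The same holds for private observations and $N'_j$. Hence
$$\sum_{t:\,j\in O_t}\frac1{N_j}=O(\iota),\qquad\sum_{t\text{ in stream }j:\,j\in O_t}\frac1{N'_j}=O(\iota),\qquad\sum_t\sum_{j\in O_t}\frac1{\sqrt{N_j}}=O(\sqrt{dKH}).\tag{2}$$

**Lemma 4.3 (estimates within a stage).** *For $\nu\in\{\mu,\mu^\circ\}$ and every arm $j$,*
$$|\hat\mu_j-\nu_j|\le\sqrt{\iota/N_j}+2\chi_j/N_j,\qquad|\hat\mu'_j-\nu_j|\le(\eta+\Lambda/N'_j)/2.\tag{3}$$
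*If the stage has $C_s$ corrupted rounds, then for every stream $i$,*
$$\ell_i(\mu^\circ)\le\frac\tau{10}+32dC_s,\qquad K\sum_jn_{ij}\delta_j\le\ell_i(w)+\frac\tau{10}+32dC_s.\tag{4}$$

Put $D=dC\iota+dK^3\iota^2$. The next lemma shows that $w$ predicts every stream well, with no factor $K$ multiplying $C$.

**Lemma 4.4 (calibration).** *CTRIG does not freeze on the prefix. Moreover, $\sum_{\text{stages}}\ell_0(w)=O(D)$, and for every stream $i$,*
$$\sum_t\langle p(Z^i;\mu),\delta\rangle=O(D).$$

*Proof.* We track the total weight $\Psi=\prod_j\sum_u\Omega_j(u)$, which starts at $(H+1)^K$ and never increases. Consider an update in line 5 and write $z_j=\ell_{ij}(w_j)/\tau$, so that $\sum_jz_j\ge1$.

By convexity, $\ell_{ij}\ge\ell_{ij}(w_j)$ on one closed side of $w_j$. That side carries at least half the weight of $\Omega_j$. The update therefore multiplies $\Psi$ by at most
$$\prod_j\Big(1-\frac{1-e^{-z_j}}2\Big)\le\exp\Big(-\frac12\sum_j(1-e^{-z_j})\Big)\le\exp\Big(-\frac{1-e^{-1}}2\Big)\le e^{-0.3}.$$

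By (3), line 1 never removes $\mu^\circ$. By (2) and (3), the losses $\ell_0(\mu^\circ)$ sum to $O(dC\iota)$ over all stages. Together with (4), this shows that after $R$ updates
$$\exp\Big(-\frac R{10}-\frac{O(dC\iota)}\tau\Big)\le\prod_j\Omega_j(\mu_j^\circ)\le\Psi\le(H+1)^Ke^{-0.3R}.$$
Since $\tau\ge dC/K$, we get $R=O(K\iota)$. Only $O(K\iota)$ stages end because a count doubles. So neither freezing condition occurs.

One round increases any $\ell_i(w)$ by at most $Kd\le\tau$. Thus $\ell_i(w)\le2\tau$ in every stage, and for each $0\le i\le K$ these losses sum to $O(K\iota\tau)=O(D)$. The last claim follows by summing the second inequality of (4) over the stages and applying Lemma 4.2(iii). ∎

Let $B$ consist of the $m$ arms with the largest $\chi_j$. This set is used only in the analysis. Write $a_i=m\kappa_ip_i(Z^i;w)$.

**Lemma 4.5 (optimism on average).** *In every stage and for every stream $g$,*
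$$\alpha\mathrm{OPT}-r(Z^g)\le d\eta+\frac1m\sum_{i\in B}a_i+a_g+\langle p(Z^g;w),b\rangle+\langle p(Z^g;\mu),|w-\mu|\rangle.$$

*Proof.* For $j\notin B$ we have $\chi_j\le2dC/m$, so (3) gives $|w_j-\mu_j|\le b_j$. For every $j$, both $w_j$ and $\mu_j$ lie in the interval kept by line 1, so $|w_j-\mu_j|\le\eta+\kappa_j$. By Lemma 4.1,
$$\mathrm{OPT}\le\Phi(Z^*)+d\eta+\sum_{i\in B}\kappa_ip_i(Z^*;w)=d\eta+\frac1m\sum_{i\in B}\Phi_i(Z^*).$$
The oracle guarantee and line 3 give
$$\alpha\Phi_i(Z^*)\le\Phi_i(Z^i)\le\Phi(A_*)+a_i,\qquad\Phi(A_*)\le\Phi_g(Z^g)=\Phi(Z^g)+a_g.$$
Hence $\alpha\mathrm{OPT}\le d\eta+\frac1m\sum_{i\in B}a_i+a_g+\Phi(Z^g)$. Expand $\Phi(Z^g)$ and apply Lemma 4.1 once more. ∎

**Proposition 4.6.** *With probability at least $1-2(2T)^{-4}$, CTRIG has $\alpha$-regret at most $U\sqrt H+\rho C+V$ on every prefix with at most $C$ corrupted rounds, where $U,\rho,V$ are as in (1).*

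*Proof.* Average Lemma 4.5 over $g$ and sum over the rounds. By Azuma's inequality, the regret exceeds the resulting bound by at most $\sqrt{H\iota}$, simultaneously on all prefixes.

**Private bonuses.** Apply Lemma 4.1 with $F=\kappa_i\mathbb I[i\text{ is probed}]$. Then use Lemma 4.2(iii), Lemma 4.4 and (2). For every $i$,
$$\sum_ta_i\le8m\sum_t\big(\kappa_ip_i(Z^i;\mu)+\langle p(Z^i;\mu),\delta\rangle\big)=O(mK\Lambda\iota+mD)=O\Big(\frac{mK\iota^2}\eta+mD\Big).$$
The set $B$ is the same throughout the prefix, so this bounds the totals of both $\frac1m\sum_{i\in B}a_i$ and $\frac1K\sum_ga_g$.

**Shared bonuses.** By the definitions of $b$ and $\ell_0$, Lemma 4.4 and (2),
$$\sum_t\sum_{j\in O_t}b_j\le\sum_{\text{stages}}\ell_0(w)+\sum_t\sum_{j\in O_t}\Big(2\sqrt{\frac\iota{N_j}}+\frac{4dC}{mN_j}\Big)=O(G),$$
where $G=D+\sqrt{\iota dKH}+\iota dKC/m$. Apply Lemma 4.1 with $F=\sum_{j\text{ probed}}b_j\le d$, followed by Lemmas 4.2(iii) and 4.4. This gives
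$$\sum_t\frac1K\sum_g\langle p(Z^g;w),b\rangle=O(G+dD).$$

**Estimation errors.** By (3), $|w_j-\mu_j|\le b_j+2\chi_j/N_j$. By (2) and Lemma 4.2(iii), the last term of Lemma 4.5 contributes $O(G)$.

The total is
$$O\big(d\eta H+mK\iota^2/\eta+G+(m+d)D\big).$$
Finally, $d\eta H=mK/\eta=\sqrt{mdKH}$ and $m\le K/m$, which gives (1). ∎

We now turn to CTRIG-AC. Let $C_k$ count the corrupted rounds of epoch $k$, and put $\varepsilon_k=C_k/2^k$ and $\varepsilon_0=C_0=0$. Write $\bar Z_k,v_k,W_k$ for the values used during epoch $k$.

**Lemma 4.7 (the incumbent).** *With probability at least $1-1/(2T)$, every completed epoch $k$ satisfies*
$$r(\bar Z_{k+1})\ge v_{k+1}-4\varepsilon_k,\qquad v_{k+1}\ge\alpha\mathrm{OPT}-O\big(W_k/2^k+\rho\varepsilon_k+\varepsilon_{k-1}\big).$$

*Proof of Theorem 1.1.* In epoch $k+1$, split the regret of a round as
$$(\alpha\mathrm{OPT}-v_{k+1})+(v_{k+1}-r(Z_t)).$$
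By Lemma 4.7, the first parts sum to $O(W_k+\rho C_k+C_{k-1})$.

On the incumbent's rounds, the second parts sum to at most $8C_k+O(W_{k+1})$, by Lemma 4.7 and Azuma's inequality. Every other copy has $\sum(v_{k+1}-y_t)\le4W_{k+1}+1$ by the retirement rule. By Azuma's inequality for the clean rewards, replacing $y_t$ by $r(Z_t)$ adds at most $W_{k+1}$ plus that copy's number of corrupted rounds. These deviation bounds fail with total probability at most $1/(2T)$.

The epoch thus has regret $O(W_{k+1}\log T+\rho C_k+C_{k-1}+C_{k+1})$. Summing over epochs gives
$$O(U\sqrt T\log T+\rho C+V\log^2T).$$
There are $O(\log^2T)$ copies. By the freezing rule, each has $O(K\iota)$ stages, and a stage makes $K$ oracle calls. All other operations take polynomial time. ∎

### 4.2 Proofs of Theorem 1.2, Corollary 1.3 and Theorem 1.4

One construction gives all the lower bounds. Its parameters are $\Delta\in[1/T,1/4]$ and a real number $m\in[L/c_0,c_0K]$, where $c_0=c_0(\alpha)$ is small. Put $\theta=L/m$.

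**Arms and seed.** Each arm belongs to a hidden set $B$ independently with probability $m/K$. Its mean is $\frac12+\Delta$ if it lies in $B$, and $\frac12$ otherwise. The seed is uniform on $[0,1]$, which contains three disjoint parts:

- Part I consists of $K$ cells of length $1/(3K)$, one for each arm.
- Part II has length $\theta$.
- Part III has length $1/3$.

**The adversary.** To *mask Part I*, the adversary acts whenever the seed lies in the cell of an arm of $B$. To *mask Part II*, it acts whenever the seed lies in Part II. To act means to set all outcomes in $B$ to zero with probability $2\Delta/(1+2\Delta)$. This turns each of them into a fair coin.

Let $\pi$ be the total length of the unmasked parts among I and II. We require $\alpha<1$ if $\pi>0$. Set $\sigma=1-\alpha$ if $\pi>0$ and $\sigma=1$ otherwise, and let $\gamma=\sigma/(24m)$. Part III then contains $\lfloor8m\rfloor$ disjoint cells of length $\gamma$.

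**Super-arms.** Take $J\subseteq[K]$, $i\in[K]\cup\{\text{none}\}$, and $F\subseteq B$ with $|F|\le8m$. If $\pi=0$, allow only $F=\emptyset$. The super-arm $Z(J,i,F)$ probes:

- arm $j\in J$ on its cell of Part I;
- arm $i$ on Part II;
- the $k$-th member of $F$ on the $k$-th cell of Part III.

Its reward is $\alpha X_j$ if it probes $j$, and $\alpha/2$ if it probes nothing.

One further super-arm $Z^\dagger$ probes the $k$-th member of $B$ on the $k$-th cell of Part III. Its reward is $\frac12+\alpha(X_j-\frac12)$ if it probes $j$, and $\frac12$ otherwise.

Part I yields many observations, but it is cheap to mask. Part II yields few. Together they let the oracle answer queries without revealing $Z^\dagger$.

**Lemma 4.8.** *Let $\zeta=\alpha/300$ and suppose $\Delta^2\pi T\le\zeta^2K$. Give the adversary a budget of $0$ if it masks nothing, $12\Delta Tm/K+L$ if it masks only Part I, and $12\Delta Tm/K+4\Delta T\theta+L$ if it masks both parts. There is a valid bonus oracle against which the expected $\alpha$-regret, averaged over $B$, is at least $\alpha^2\sigma\Delta T/128$.*

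*Proof.* We analyze an ideal game and then couple it to the real one. In the ideal game the adversary ignores its budget, and the player also sees the seeds.

Call an observation *informative* if it comes from an unmasked Part I or II. Let $\lambda_j$ be the likelihood ratio of arm $j$'s informative observations, for mean $\frac12+\Delta$ against mean $\frac12$. When $\lambda_j$ first reaches $2$, we *expose* arm $j$ by telling the player whether it lies in $B$. Let $E$ be the current set of exposed members of $B$.

For a query $(w,b)$, put $q_j=\alpha(w_j-\frac12)+b_j$ and $q^+(A)=\sum_{j\in A}(q_j)_+$. The ideal oracle returns $Z(J,i,E\cap J)$, where $J=\{j:q_j>0\}$ and $i$ maximizes $q_i$ over $J$. If $E\cap J$ has more than $8m$ members, it keeps the first $\lfloor8m\rfloor$. This answer depends only on information the player already has.

**The posterior.** Masked observations are fair coins whatever $B$ is. Part III is used only to probe exposed arms. Hence the likelihood of the history factors over the arms. Given the history, the unexposed arms belong to $B$ independently, each with probability at most
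$$\frac{\lambda_j\,m/K}{1-m/K}\le\frac{4m}K.\tag{5}$$

**The answers are valid.** Let
$$P=\frac{q^+([K])}{3K}+\theta\max_j(q_j)_+.$$
By (5) and the Chernoff bound (7) in the supplement, with probability at least $1-e^{-L}$,
$$\gamma q^+(B\setminus E)\le\gamma\Big(\frac{8m}Kq^+([K])+L\max_j(q_j)_+\Big)\le\sigma P.\tag{6}$$
Suppose that (6) holds and $|B|\le8m$. The ideal answer has objective $\frac\alpha2+P+\gamma q^+(E)$.

- The objective of $Z^\dagger$ is at most $\frac12+\gamma q^+(E)+P$. After multiplication by $\alpha$, this is at most the answer's objective.
- If $\pi=0$, the answer is the best of the remaining super-arms.
- If $\pi>0$, each remaining super-arm has objective at most $\frac\alpha2+(2-\alpha)P+\gamma q^+(E)$. This suffices because $\alpha(2-\alpha)\le1$.

So the answer is $\alpha$-approximate.

**Few members of $B$ are exposed.** Let $n_0=\lfloor\zeta/\Delta^2\rfloor$. For $j\in B$, the increments of $\ln\lambda_j$ are independent, with mean at most $4\Delta^2$ and variance at most $16\Delta^2$. Exposure within $n_0$ informative observations requires a deviation of at least $\ln2-4\zeta\ge\frac12$. By Kolmogorov's inequality, this has probability at most $64\zeta$.

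The expected number of informative observations is at most $\pi T$. So in expectation, at most $\pi T/(n_0+1)\le\zeta K$ arms receive an $(n_0+1)$-th such observation while unexposed. Just before that observation, (5) bounds the conditional probability that the arm lies in $B$. The final set $E_T$ therefore satisfies
$$\mathbb E|E_T|\le64\zeta m+4\zeta m\le\alpha m/4.$$

**Regret.** If $|B|\le8m$, then $\alpha\mathrm{OPT}\ge\alpha r(Z^\dagger)=\frac\alpha2+\alpha^2\gamma\Delta|B|$. Every super-arm played has mean reward at most
$$\frac\alpha2+\alpha\Delta\Big(\frac{|B|}{3K}+2\theta+\gamma|E_T|\Big).$$
Here $\theta$ would suffice in place of $2\theta$; the slack is used for Theorem 1.4. The regret is thus at least
$$Y=\alpha\Delta T\Big(\alpha\gamma|B|-\gamma|E_T|-\frac{|B|}{3K}-2\theta\Big).$$
For small $c_0$, we have $\mathbb EY\ge\alpha\Delta T(\alpha\sigma/32-3c_0)\ge\alpha^2\sigma\Delta T/64$.

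**The real game.** The real oracle returns the ideal answer when it is valid, and an exact maximizer otherwise. The real adversary stops before exceeding its budget.

By (7), $\Pr(|B|>8m)\le e^{-L}$. When $|B|\le8m$, masking Part I corrupts a round with probability at most $6\Delta m/K$, and masking Part II adds at most $2\Delta\theta$. By (7), the budget is exceeded with probability at most $e^{-L}$.

So outside an event of probability $(Q+2)e^{-L}$, the two games coincide and the regret is at least $Y$. The regret is always at least $-T$, and $Y\le KT$. The exceptional event therefore costs at most
$$2KT(Q+2)e^{-L}\le2/K\le2\Delta T/K.$$
Since $K\ge1/c_0^2$, the lemma follows. ∎

*Proof of Theorem 1.2.* In each case, apply Lemma 4.8 and fix a set $B$ for which the regret is at least the average.

(a) Mask nothing. Take $m=\sqrt{KL}$ and $\Delta=\zeta\sqrt{K/T}$.

(b) Mask Part I, so that $\pi=L/m$. Take $\Delta=\zeta\Gamma/T$. The budget is $12\zeta m\Gamma/K+L\le m\Gamma/K+L$.

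(c) Mask both parts, so that $\pi=0$. Take $m=\sqrt{KL}$ and $\Delta=\min\{\frac14,\ C\sqrt{K/L}/(32T)\}$. The budget is $16\Delta T\sqrt{L/K}+L\le C$.

The assumptions $K\ge L/c^2$ and $T\ge K^2$ put $m$ and $\Delta$ in the required ranges. ∎

*Proof of Corollary 1.3.* For the upper bound, use Theorem 1.1 with $m$ equal to $(C^2K/T)^{1/3}$, clipped to $[1,\sqrt K]$ and rounded down. The additive term is dominated because $T\ge K^6$.

For the lower bound, part (a) of Theorem 1.2 suffices when $C<2L$. Otherwise parts (a) and (c) give the first and last terms. For the middle term, put $m=(C^2KL/(4T))^{1/3}$. Then
$$m\Gamma/K=C/2,\qquad\Gamma=\big(K^2TC/(2L)\big)^{1/3}.$$
If $m<L/c$, then $\Gamma=O(\sqrt{KT})$. If $m>\sqrt{KL}$, then $\Gamma\le\sqrt{K/L}\,C$. In the remaining range, part (b) applies. ∎

*Proof of Theorem 1.4.* Change $Z(J,i,\emptyset)$ so that on Part II it probes nothing and pays $\alpha$. Mask Part I. No observation is now informative, so we use the construction with $\pi=0$. Take $\Delta=\frac14$ and $m=L/c_0$.

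A plain query has $q_j\le\alpha/2$. The fixed gain $\theta\alpha/2$ on Part II is therefore at least $\theta\max_j(q_j)_+$, and the validity argument of Lemma 4.8 still holds. This gain equals $2\theta\alpha\Delta$, which the regret calculation already allows. Hence the expected regret is at least $\alpha^2T/512$. The corruption budget is $3LT/(c_0K)+L=O(LT/K)$. ∎

## 5 Conclusion

With triggered arms, the price of corruption depends on the oracle. A plain oracle forces a price nearly linear in $K$. A bonus oracle allows every price $\rho$ between $\sqrt K$ and $K$, with leading term $K\sqrt{T/\rho}$, and this trade-off is optimal for fixed $\alpha<1$.

Three questions remain open:

- Is the term $(K^2TC)^{1/3}$ necessary with an exact bonus oracle?
- Can one algorithm attain the rate of Corollary 1.3 for all unknown $C$ at once?
- What is the optimal dependence on $d$?

# Supplementary Materials

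## A Missing Proofs for Subsection 4.1

We use the following Chernoff bounds. Suppose that adapted variables $Y_t\in[0,1]$ have conditional means summing to $M$, which may be random. Then for $s>0$,
$$\Pr\Big(\sum Y_t>2M+s\Big)\le e^{-s},\qquad\Pr\Big(M>2\sum Y_t+2s\Big)\le e^{-s}.\tag{7}$$
They follow from Markov's inequality and the conditional bounds $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$.

### A.1 Proof of Lemma 4.1

Run $Z$ under $w$ and under $\mu$ with the same seed. Couple the two outcomes of each arm $j$ so that they differ with probability $|w_j-\mu_j|$. The first disagreement occurs at $j$ with probability at most
$$\min\{p_j(Z;w),p_j(Z;\mu)\}\,|w_j-\mu_j|.$$
Without a disagreement the rewards are equal. This proves the first claim, which is the smoothness condition of Wang and Chen [2017].

For the second claim, fix the seed. Suppose that the root probes $j$, and let $F_0,F_1$ be the expectations of $F$ under $w$ in its two subtrees. By the definition of $\delta_j$,
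$$w_jF_1+(1-w_j)F_0\le(1+\beta)^2\big(\mu_jF_1+(1-\mu_j)F_0\big)+F_{\max}\delta_j.$$
Induction on the depth gives the claim with the factor $(1+\beta)^{2d}\le e^2<8$. Now average over the seed. ∎

### A.2 Proof of Lemma 4.2

(i) The stream and super-arm of a round are independent of its original pair $(X_t,\xi_t)$. Whether the clean run probes $j$ does not depend on $X_{t,j}$. Hence the successive clean observations of $j$, either overall or in one stream, are i.i.d. $\mathrm{Bernoulli}(\mu_j)$.

Put $s_j=\min\{\mu_j,1-\mu_j\}$. Apply Bernstein's inequality to every consecutive block of these sequences. By a union bound, the clean counts $n^\circ,y^\circ$ of every sample satisfy
$$|y^\circ-n^\circ\mu_j|\le\tfrac12\sqrt{\iota n^\circ s_j}+\iota/4.$$
Each of the $x$ affected rounds changes both $n$ and $y-n\mu_j$ by at most $1$. So
$$|y-n\mu_j|\le\tfrac12\sqrt{\iota ns_j}+\tfrac12\sqrt{\iota x}+\iota/4+x.$$
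The claim follows from $\frac12\sqrt{\iota x}\le x+\iota/16$ and $\iota\ge6$.

(ii) The adversary moves before the stream is drawn. Apply (7) to the indicators that a round is corrupted and assigned to stream $i$. Take a union bound over streams and intervals.

(iii) Each listed vector $f$ lies in $[0,1]^K$ and is determined before the round. Let $Y_t$ be $1/d$ times the sum of $f_j$ over the clean run if stream $i$ is drawn, and $0$ otherwise. Its conditional mean is $\langle p(Z^i;\mu),f\rangle/(dK)$. By (7) and a union bound, every prefix satisfies
$$\sum_t\langle p(Z^i;\mu),f\rangle\le2dK\sum_tY_t+dK\iota.$$
By (ii), the clean and actual runs differ in at most $2C/K+\iota$ rounds of the stream. Passing to the actual runs adds at most $2dK(2C/K+\iota)$. ∎

### A.3 Proof of Lemma 4.3

In any sample, $n|\mu_j-\mu^\circ_j|\le1$. Lemma 4.2(i) therefore gives
$$|y/n-\nu_j|\le\sqrt{\iota/n}+2x/n$$
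when $n\ge\iota$. For smaller counts the radius is at least $1$, so the bound is trivial. This proves the first part of (3).

For the private estimate, Lemma 4.2(ii) gives $x\le2C/K+\iota$. Also $\sqrt{\iota/n}\le\eta/2+\iota/(2\eta n)$. These prove the second part of (3).

For (4), consider the sample formed by stream $i$ within the stage. For arm $j$, write $n=n_{ij}$ and $y=y_{ij}$, let $x_j$ be as in Lemma 4.2(i), and put $z_j=d\iota+2x_j$. Since $\frac12\sqrt{\iota ns_j}\le\beta ns_j/2+d\iota/8$,
$$|y-n\mu_j|+1\le\beta ns_j/2+z_j.$$
Using $(1+\beta)(1-\beta/2)\ge1$ and $1+\beta\le2$, we obtain
$$n\mu^\circ_j-(1+\beta)y\le2z_j,\qquad n\big(w_j-(1+\beta)^2\mu_j\big)\le nw_j-(1+\beta)y+2z_j.$$
The same inequalities hold with zeros and ones exchanged. Hence
$$\ell_{ij}(\mu^\circ_j)\le4Kz_j,\qquad Kn\delta_j\le\ell_{ij}(w_j)+4Kz_j.$$
By Lemma 4.2(ii), $\sum_jx_j\le2d(2C_s/K+\iota)$. Thus
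$$4K\sum_jz_j\le20dK^2\iota+32dC_s\le\tau/10+32dC_s.$$
Summing over $j$ proves (4). ∎

### A.4 Proof of Lemma 4.7

The copy is drawn after the adversary moves, independently of the environment. Each copy therefore faces the protocol of Section 2 on its own rounds.

Fix an epoch, and write $\varepsilon=\varepsilon_k$. For copy $0$, treat $\bar Z_k$ as a single action with mean reward $r(\bar Z_k)$. By the Chernoff and Azuma inequalities, with the stated probability the following hold for all copies in all completed epochs with $H\ge4W$:

- Copy $j$ is drawn at least $h_j/2$ times.
- It receives at most $2h_j\varepsilon+\iota$ corrupted rounds.
- On every prefix, its clean rewards sum to within $\sqrt{H\iota}$ of their means.
- For $j\ge1$, the conclusion of Proposition 4.6 holds.

If $H<4W$, then $v_{k+1}=0$, because $H/W$ increases with $k$. Both claims are then trivial, so assume $H\ge4W$.

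Let $\bar r_j$ be the average mean reward of the plays of an unretired copy $j$. Its observed total differs from its mean total by at most $\sqrt{H\iota}+\iota+2h_j\varepsilon\le W+2h_j\varepsilon$. Hence
$$\bar r_j-4W/h_j-4\varepsilon\le\mathrm{score}_j\le\bar r_j+4\varepsilon.\tag{8}$$
The right inequality, together with the nonnegativity of rewards, proves the first claim.

For the second claim, let $j\ge1$ be the smallest index with $4h_j\varepsilon\le W/\rho$. By minimality,
$$W/h_j\le4W/H+8\rho\varepsilon.$$
If copy $j$ does not exist, then $W/h_j>1$, and the claim follows from $v_{k+1}\ge0$. Otherwise it receives at most $W/(2\rho)+\iota\le W/\rho$ corrupted rounds. Its regret on every prefix is then at most $2W$.

**Case 1: copy $j$ is not retired.** Then $\bar r_j\ge\alpha\mathrm{OPT}-4W/h_j$, and (8) gives the claim.

**Case 2: copy $j$ is retired.** At the time of retirement,
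$$\sum(\alpha\mathrm{OPT}-y_t)\le2W+\sqrt{H\iota}+W/\rho\le4W<\sum(v_k-y_t).$$
So $v_k>\alpha\mathrm{OPT}$. The first claim for epoch $k-1$ gives $r(\bar Z_k)\ge\alpha\mathrm{OPT}-4\varepsilon_{k-1}$. Applying (8) to copy $0$ completes the proof. ∎
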